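# CRITICAL TRUNCATION INDICES FOR SUBSPACE ESTIMATION OF HIDDEN MARKOV MODELS

Claude

*Autonomous unpublished manuscript*

The subspace algorithm of Andersson and Rydén estimates a finite-alphabet hidden Markov model from $T$ observations by regressing $k$ future outputs on $k$ past ones. Entries outside the sample are filled with an arbitrary symbol, and consistency is known for $k$ up to about $T^{1/2}$. We determine how far this range extends, assuming their regularity conditions, a fixed filling symbol, $k\to\infty$ and $k\log T=o(T)$. The algorithm is consistent in probability if and only if $k=o(T^{3/4})$ for a binary alphabet, and if and only if $k=o(T^{2/3})$ for any larger alphabet. For almost sure consistency the thresholds are $cT^{3/4}(\log T)^{-1/2}$ and $c'T^{2/3}(\log T)^{-1/3}$, and we find both constants. Beyond them, along a subsequence, a spurious unit root displaces a true mode and the estimated predictor is inconsistent. Filling with the sample mean, or periodically, restores consistency throughout the range considered.

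*AMS 2000 subject classifications.* Primary 62M09; secondary 62M20, 60F15, 93B30.

*Key words and phrases.* Hidden Markov model, subspace estimation, truncation index, inconsistency, boundary effect.

**1. Introduction.** Subspace methods fit a state-space model to a time series without iteration. They regress $k$ future observations on $k$ past ones, reduce the rank of the coefficient matrix, and use the result to reconstruct the state. Andersson and Rydén [2] gave a rigorous treatment of such a method for hidden Markov models (HMMs) with $n$ states and $\ell$ output symbols. Their Theorems 2 and 3 show that the system matrices, up to a change of basis, and the linear predictors are estimated consistently almost surely. The truncation index $k$ may grow like $T^a$ for any $a<1/2$, where $T$ is the sample size. Their simulations show almost no dependence on $k$, so one may ask whether an upper restriction of this kind is needed.

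We show that it is, and we locate the threshold. Assume the conditions of [2], with $n,\ell\ge2$, and let $k\to\infty$ with $k\log T=o(T)$. Let the unobserved entries of the data matrices be filled with a fixed symbol, as [2] allows. The threshold is

$$k_T^*=\begin{cases}\pi\sigma\sqrt\nu\;T^{3/4}(\log T)^{-1/2},&\ell=2,\\[2pt] c'\,T^{2/3}(\log T)^{-1/3},&\ell\ge3.\end{cases}$$

Here $\sigma$ is the smallest nonzero singular value of the true prediction matrix. The number $\nu$ is the long-run standard deviation of the output divided by the distance from the filling symbol to the mean, and $c'$ is given in (6.1).

If $\limsup k/k_T^*<1$, both consistency theorems of [2] remain true. If $\liminf k/k_T^*>1$, both fail with probability one, for every model satisfying the conditions. For convergence in probability the logarithms disappear, and at the critical order we obtain the limiting probability of failure as a functional of Brownian motion.

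The cause is the filling, which we call *padding*. No symbol equals the mean of the output, so padding creates a level shift at each end of the sample. The shift at the right end is regressed on the last observations, which adds a random matrix of size $k^{3/2}/T$ to the estimate. The shift at the left end enters the covariance of the regressors and acts as a ridge penalty, but only in one of the $\ell-1$ directions of the centred output. For a binary alphabet this is the only direction. The leading error is then removed, and a term of rank two and size $k/T^{3/4}$ is left. Padding with the sample mean, or periodically, avoids the problem and gives consistency in the whole range $k\log T=o(T)$.

The closest earlier work is [2], whose proof builds on Deistler, Peternell and Scherrer [7]; see [3] for a survey of the asymptotic theory. Later finite-sample analyses, such as [9, 14], give upper bounds for linear Gaussian systems and take the past horizon logarithmic in $T$. Singular values of past–future matrices when the output dimension grows with $T$ are studied in [13]. That changes in the mean can imitate persistence is familiar in econometrics [5]. We know of no earlier necessary condition on the growth of $k$ for the algorithm of [2], nor of an extension of its sufficient condition.

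Two of our tools are borrowed. Operator norms of sample covariance matrices are bounded through their symbols, as in Xiao and Wu [16]. Lemma 5 is a version of the laws of Csörgő and Révész [6, 11] for increments of Brownian motion.

Sections 2 and 3 describe the model and the algorithm. Section 4 reduces consistency to a comparison between $\sigma$ and the norm of one boundary term, and Section 5 evaluates that norm. The main theorems are in Section 6. Section 7 gives examples, one of which also disproves a conjecture in [2] on the range of the predictor, and Section 8 discusses what remains open.

**2. Notation.** The hidden chain is stationary, with $n\ge2$ states, column stochastic transition matrix $A$ and stationary distribution $\mu_x$. The emission matrix $C$ is $\ell\times n$, with $\ell\ge2$. The output $y_t$ is coded as a coordinate vector of $\mathbf R^\ell$ and has mean $\mu=C\mu_x$. The order $n$ is known.

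Put $r=n-1$ and $d=\ell-1$. Let $\mathbf 1$ denote a vector of ones, and let the columns of $U_\ell$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbf R^\ell$. We work with
$$z_t=U_\ell^\top(y_t-\mu)\in\mathbf R^d,\qquad \gamma(h)=\mathbb E[z_{t+h}z_t^\top],\qquad\Omega=\sum_{h\in\mathbf Z}\gamma(h).$$
Let $\Gamma$ be the covariance matrix of the past $(z_t,z_{t-1},\ldots)$, and let $\mathcal H$ be the covariance of the future $(z_{t+1},z_{t+2},\ldots)$ with the past. The linear prediction matrix is $\beta=\mathcal H\Gamma^{-1}$. The following assumptions, which hold under Conditions A–C of [2], are in force throughout.

CONDITION A. *The hidden chain is irreducible and aperiodic.*

CONDITION B. *The rank of $\beta$ is $r$.*

CONDITION C. *The rank of $\operatorname{diag}(\mu)-C\operatorname{diag}(\mu_x)C^\top$ is $d$.*

We use the following facts from [2], Sections 3, 4 and 6. The covariances $\gamma(h)$ decay geometrically. The spectral density of $z_t$ is bounded and uniformly positive definite, so $\Gamma$ and $\Gamma^{-1}$ are bounded and $\Omega$ is positive definite. There is an innovation representation
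$$s_{t+1}=A_0s_t+K_0\varepsilon_{t+1},\qquad z_{t+1}=C_0s_t+\varepsilon_{t+1},\tag{2.1}$$
where $A_0=U_n^\top AU_n$, $C_0=U_\ell^\top CU_n$, $K_0=U_n^\top KU_\ell$ and $K$ is the Kalman gain. Both $A_0$ and $J_0=A_0-K_0C_0$ are stable, and $s_t=\sum_{j\ge0}J_0^jK_0z_{t-j}$. Finally, $\beta=\mathcal O\mathcal K$, where $\mathcal O$ has block rows $C_0A_0^i$ and $\mathcal K$ has block columns $J_0^jK_0$, $i,j\ge0$.

It follows that $s_t$ and $\varepsilon_t$ have nonsingular covariance matrices, that $(J_0,K_0)$ is controllable, and that $(A_0,C_0)$, and hence $(J_0,C_0)$, is observable. Writing $\sigma_i(\cdot)$ for the $i$th largest singular value, we can therefore define the positive numbers
$$\sigma=\sigma_r(\beta),\qquad \delta_*=r^{-1}\sigma_r\big((C_0J_0^{i+j}K_0)_{0\le i,j<r}\big).$$

A subscript $k$ on $\Gamma,\mathcal H,\beta,\mathcal O,\mathcal K$ denotes truncation to the first $k$ blocks. Thus $\beta_k=\mathcal O_k\mathcal K_k$, and $\mathcal H=\beta\Gamma$ gives $\|\mathcal H_k-\beta_k\Gamma_k\|\to0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The symbols $O$ and $o$ hold almost surely and, for matrices, refer to $\|\cdot\|$. The letter $c$ denotes positive constants that depend only on the model.

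**3. The algorithm.** The index $k=k_T$ is deterministic, and we always assume
$$k\to\infty,\qquad Q:=(k\log T/T)^{1/2}\to0.\tag{3.1}$$

A *padding* extends $y_1,\ldots,y_T$ to other time indices by probability vectors, which may depend on $T$ and on the data. Let $\tilde z_s$ be the corresponding extension of $z_1,\ldots,z_T$. Under *constant padding* one fixed symbol is used. Then $\tilde z_s=v$ outside the sample for a fixed vector $v$, and $v\ne0$ by Condition C.

The data matrices have blocks
$$Y^+_{i,t}=\tilde z_{t+i},\qquad Y^-_{j,t}=\tilde z_{t+1-j},\qquad 1\le i,j\le k,\quad0\le t<T.$$
With $\Pi=I_T-T^{-1}\mathbf 1\mathbf 1^\top$, put
$$\widehat\Gamma=T^{-1}Y^-\Pi Y^{-\top},\qquad\widehat\beta=T^{-1}Y^+\Pi Y^{-\top}\widehat\Gamma^{-1}.$$
Let $\widehat U$ contain the first $r$ left singular vectors of $\widehat\beta$. Write $Y_t^-$ for column $t$ of $Y^-$ and $\bar z$ for the sample mean. The estimated states are
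$$\hat s_t=\widehat U^\top\widehat\beta\,(Y^-_t-\mathbf 1\otimes\bar z),\quad 0\le t<T,\qquad\hat s_T=\hat s_{T-1}.$$

Regress $\hat s_{t+1}$ and $z_{t+1}$ on $(\hat s_t,1)$ over $0\le t<T$, and call the coefficients $(\widehat A_0,\hat a)$ and $(\widehat C_0,\hat c)$. Then regress $\hat s_{t+1}$ on the residuals of the second regression to obtain $\widehat K_0$. Inverses that do not exist are read as pseudo-inverses. This is the algorithm of [2], Section 5, with the redundant coordinate removed. In the original coordinates,
$$\widehat A=\begin{pmatrix}\widehat A_0&\hat a\\0&1\end{pmatrix},\qquad\widehat C=(U_\ell\widehat C_0,\ \mu+U_\ell\hat c),\qquad\widehat K=\begin{pmatrix}\widehat K_0U_\ell^\top\\0\end{pmatrix}.$$

With $\widehat J_0=\widehat A_0-\widehat K_0\widehat C_0$, the estimated predictor of $z_{t+i}$ is $\widehat C_0\widehat A_0^{i-1}\sum_j\widehat J_0^j\widehat K_0z_{t-j}$. We measure the error in the leading one-step coefficients by
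$$\delta_T=\max_{0\le j\le2r-2}\|\widehat C_0\widehat J_0^j\widehat K_0-C_0J_0^jK_0\|.$$
This quantity does not depend on the basis of the state space.

Fix a realization and a sequence of sample sizes. The algorithm is *consistent* along this sequence if the conclusions of Theorems 2 and 3 of [2] hold. That is, there are matrices $S_T$, bounded and with bounded inverses, such that
$$\widehat A-S_TAS_T^{-1}\to0,\qquad\widehat C-CS_T^{-1}\to0,\qquad\widehat K-S_TK\to0,$$
and each estimated predictor converges to the optimal linear one, uniformly over histories.

The algorithm *breaks down* along the sequence if $\liminf\delta_T\ge\delta_*$ and $\widehat A_0$ has an eigenvalue tending to $1$. Breakdown excludes both parts of consistency.

*Strong consistency* means almost sure consistency along the full sequence. *Weak consistency* is its counterpart in probability: every deterministic sequence of sample sizes has a deterministic subsequence along which consistency holds almost surely.

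**4. Structural properties.** Write $Y^\pm=Z^\pm+D^\pm$, where $Z^\pm$ contains the observed entries and $D^\pm$ the padded ones. Then $D^-$ is supported on the first $k$ columns and $D^+$ on the last $k$. The first block row of $D^+$ is zero.

4.1. *Sample moments.* We need two concentration inequalities for $\mathbf z=(z_1,\ldots,z_T)$. For deterministic vectors $u$ and matrices $\Phi$,
$$\mathbb P(|u^\top\mathbf z|>x)\le2e^{-cx^2/|u|^2},\tag{4.1}$$
$$\mathbb P(|\mathbf z^\top\Phi\mathbf z-\mathbb E\,\mathbf z^\top\Phi\mathbf z|>x)\le2\exp\{-c\min(x^2/\|\Phi\|_F^2,\ x/\|\Phi\|)\}.\tag{4.2}$$

These follow from two published results. For a random vector with coordinates in $[0,1]$, Samson [12] proves that $\mathbb P(|\varphi-\mathbb E\varphi|>x)\le2\exp(-x^2/2\|\mathcal G\|^2)$ for convex 1-Lipschitz $\varphi$. Here $\mathcal G$ is upper triangular with unit diagonal. For $i<j$, $\mathcal G_{ij}^2$ is the largest change in total variation that coordinate $i$ can cause in the conditional law of the coordinates from $j$ on, given the first $i$.

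List the coordinates of $y_1,\ldots,y_T$ in order. The past affects the future only through the hidden state, so $\mathcal G_{ij}$ decays geometrically in $j-i$ by Condition A, and $\|\mathcal G\|$ is bounded. The same convex concentration then holds for $\mathbf z$, which gives (4.1). Adamczak [1] shows that it implies (4.2) for any centred vector.

LEMMA 1. *Almost surely, for all large $T$ and all integer intervals $I\subset[1,T]$,*
$$\sup_\theta\Big|\sum_{s\in I}z_se^{\mathrm is\theta}\Big|\le c(|I|\log T)^{1/2}.\tag{4.3}$$
*The submatrices of $Z^\pm$ formed by the first $k$ or the last $k$ columns are $O(Q\sqrt T)$. Moreover,*
$$T^{-1}Z^\pm\mathbf 1=O(Q),\qquad T^{-1}Z^-Z^{-\top}=\Gamma_k+O(Q),\qquad T^{-1}Z^+Z^{-\top}=\mathcal H_k+O(Q).$$

PROOF. Apply (4.1) to all intervals and to a grid of $T^3$ frequencies, and use the Borel–Cantelli lemma. The derivative in $\theta$ is $O(T^2)$, so (4.3) follows, and with it the bound on $Z^\pm\mathbf 1$.

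A submatrix of a doubly infinite block Hankel matrix has norm at most the supremum of its symbol. By (4.3), such a matrix generated by at most $2k$ consecutive observations is $O((k\log T)^{1/2})=O(Q\sqrt T)$. This covers the first and last $k$ columns.

Now stack $Z^-$, with its block rows reversed, on $Z^+$. Extend the column index to all integers, with zeros outside the sample. By the preceding bound, the new columns change the Gram matrix divided by $T$ by $O(Q^2)$. That matrix becomes block Toeplitz with the usual sample autocovariances $\hat\gamma(h)$ as blocks. It therefore suffices to prove
$$\sup_\theta\Big\|\sum_{|h|<2k}(\hat\gamma(h)-\gamma(h))e^{\mathrm ih\theta}\Big\|=O(Q).$$
The expectation of the sum is $O(1/T)$. The real and imaginary parts of each entry are, up to constants, quadratic forms with $\|\Phi\|\le ck/T$ and $\|\Phi\|_F^2\le ck/T$. Apply (4.2) on the same grid, with $x$ a large multiple of $Q$. $\square$

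The rest of this section is deterministic, given the event of Lemma 1.

4.2. *The boundary term.* Put
$$G=\Gamma_k+T^{-1}D^-D^{-\top},\qquad m=T^{-1}Y^-\mathbf 1,\qquad\rho=T^{-1}D^+\mathbf 1,\qquad E=T^{-1}D^+Z^{-\top}.$$
The *boundary term* is the coefficient matrix in the regression of $D^+$ on the past. Since $D^+D^{-\top}=0$, it is
$$N=T^{-1}D^+\Pi Y^{-\top}\widehat\Gamma^{-1}=(E-\rho m^\top)\widehat\Gamma^{-1}.\tag{4.4}$$
Under constant padding $\|G-\Gamma_k\|$ is of order $k^2/T$. Thus $\widehat\Gamma$ is not close to $\Gamma_k$ once $k$ exceeds $\sqrt T$, and we compare it with $G$ instead.

PROPOSITION 1. *For any padding, $G^{-1/2}m=O(Q)$ and*
$$G^{-1/2}\widehat\Gamma G^{-1/2}=I+O(Q),\tag{4.5}$$
$$(\widehat\beta-\beta_k-N)G^{1/2}=o(1),\tag{4.6}$$
$$NG^{1/2}=O(Q\|D^+\|/\sqrt T).\tag{4.7}$$

PROOF. The matrix $G^{-1/2}$ is bounded and $\|G^{-1/2}D^-\|\le\sqrt T$. Since $D^-$ is supported on the first $k$ columns, Lemma 1 gives
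$$T^{-1}Z^\pm D^{-\top}G^{-1/2}=O(Q),\qquad|G^{-1/2}m|\le O(Q)+(k/T)^{1/2}.$$
Expanding $\widehat\Gamma=T^{-1}(Z^-+D^-)(Z^-+D^-)^\top-mm^\top$ yields (4.5).

The blocks of $\beta$ are summable, so $\beta_kD^-$ has bounded columns and is $O(\sqrt k)$. Also $G^{-1/2}Y^-=O(\sqrt T)$. Hence
$$\begin{aligned}(\widehat\beta-\beta_k-N)\widehat\Gamma G^{-1/2}&=T^{-1}(Z^+-\beta_kY^-)\Pi Y^{-\top}G^{-1/2}\\&=T^{-1}(Z^+-\beta_kZ^-)(Z^{-\top}+D^{-\top}-\mathbf 1m^\top)G^{-1/2}+O(Q)\\&=(\mathcal H_k-\beta_k\Gamma_k)G^{-1/2}+O(Q).\end{aligned}$$
Together with (4.5), this gives (4.6).

Only the last $k$ columns of $Z^-$ enter $E$, so $E=O(Q\|D^+\|/\sqrt T)$. As $|\rho|\le\|D^+\|/\sqrt T$, (4.7) follows from (4.4) and (4.5). $\square$

Let $\nabla$ take differences of consecutive block rows, so that $\nabla h=(h_2-h_1,\ldots,h_k-h_{k-1})$. Call a sequence of vectors $h=h(T)\in\mathbf R^{kd}$ *slow* if it is bounded and $|\nabla h|\to0$.

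LEMMA 2. (a) *For every $h$, $|(\Gamma_k-I\otimes\Omega)h|\le c(|\nabla h|+|h_1|+|h_k|)$.*

(b) *If $h$ is slow, then $\max_j|h_j|\to0$, $\beta_kh\to0$ and $\beta_k^\top h\to0$.*

(c) *If $h$ is bounded and $\Gamma_kh$ is slow, then $h$ is slow.*

PROOF. Extend $h$ by zeros. A shift by $i$ places changes it by at most $|i|(|\nabla h|+|h_1|+|h_k|)$ in norm. Since $\sum_i|i|\,\|\gamma(i)\|<\infty$, this proves (a).

For $i\le k$, averaging over $i$ consecutive blocks containing block $j$ gives $|h_j|\le i^{-1/2}|h|+i^{1/2}|\nabla h|$. Letting $T\to\infty$ and then $i\to\infty$ proves the first assertion of (b). The others follow from summability of the blocks of $\beta$.

For (c), the vector $g=(I\otimes\Omega^{-1})\Gamma_kh$ is slow. By (a) and (b), $\Gamma_k(g-h)\to0$, and so $g-h\to0$. $\square$

LEMMA 3. *Under constant padding, $\nabla NG^{1/2}=O(T^{-1/2})$, and $N^\top u/(1+\|N\|)$ is slow for every bounded sequence $u$.*

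PROOF. Each block row of $\nabla D^\pm$ has one nonzero block, equal to $v$, and these blocks lie in different columns. Thus $\|\nabla D^+\|=|v|$, and
$$\|\nabla NG^{1/2}\|\le T^{-1/2}|v|\,\|\widehat\Gamma^{-1/2}G^{1/2}\|=O(T^{-1/2}).$$

The sum of a block row of $\nabla Y^-$ over an interval telescopes, and is therefore bounded. Every row of $D^-$ and of $D^+\Pi$ is bounded and piecewise constant with at most two pieces. Consequently, all blocks of
$$(\nabla Y^-)\Pi D^{+\top},\qquad(\nabla Y^-)D^{-\top},\qquad(\nabla D^-)Z^{-\top},\qquad T(\nabla m)m^\top$$
are bounded, and these matrices are $O(k)$. The first bound gives $\nabla\widehat\Gamma N^\top=O(k/T)$. The other three, with Lemma 1, give $\nabla(\widehat\Gamma-\Gamma_k)=o(1)$. Hence $\nabla\Gamma_kN^\top=o(1+\|N\|)$, and Lemma 2(c) applies. $\square$

4.3. *A criterion for consistency.* The last two lemmas make $N$ asymptotically orthogonal to $\beta_k$ on both sides. Rank reduction must therefore choose between their singular vectors.

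PROPOSITION 2. *On the event of Lemma 1, the following hold along any sequence of sample sizes.*

(i) *For any padding, if $NG^{1/2}\to0$, then the algorithm is consistent.*

(ii) *Under constant padding, if $NG^{1/2}$ is bounded and $\limsup\|N\|<\sigma$, then the algorithm is consistent.*

(iii) *Under constant padding, if $\liminf\|N\|>\sigma$, then the algorithm breaks down.*

PROOF. Let $P_L$ and $P_R$ project on the column and row spaces of $\beta_k$. The nonzero singular values of $\beta_k$ converge to those of $\beta$. By Lemma 2(b), both projections therefore send slow vectors to zero in the limit. If the padding is constant and $N$ is bounded, Lemma 3 gives $P_LN\to0$ and $NP_R\to0$. Then (4.6) becomes
$$\widehat\beta=\beta_k+N'+o(1),\qquad N'=(I-P_L)N(I-P_R)=N+o(1).\tag{4.8}$$
The nonzero singular values of $\beta_k+N'$ are those of the two summands taken together.

CLAIM 1. *In cases* (i) *and* (ii), *the matrices $S=\widehat U^\top\mathcal O_k$ and their inverses are bounded, and $T^{-1}\sum_{t=0}^T|\hat s_t-Ss_t|^2\to0$.*

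In both cases $\widehat\beta$ is within $o(1)$ of a matrix whose leading $r$ left singular vectors span the range of $P_L$, with a gap after the $r$th singular value. The perturbation theorem for singular subspaces [15] gives $\widehat U\widehat U^\top-P_L\to0$. Thus $S^\top S=\mathcal O_k^\top\mathcal O_k+o(1)$, which proves the first assertion.

We also have $\widehat U^\top NG^{1/2}\to0$. In case (i) this is immediate. In case (ii) it holds because $NG^{1/2}u$ is slow for bounded $u$. By (4.6),
$$(\widehat U^\top\widehat\beta-S\mathcal K_k)G^{1/2}\to0.$$
Now $G^{-1/2}Y^-=O(\sqrt T)$ and $|\mathbf 1\otimes\bar z|=O(Q)$, while $|\mathcal K_kY_t^--s_t|$ decays geometrically in $\min(t,k)$. Since the state matrix has only $r$ rows, the sum over $t<T$ is $o(T)$. The term $t=T$ is then $o(T)$ too, because $s_t$ is bounded. This proves the claim.

By Claim 1, the Cauchy–Schwarz inequality and the ergodic theorem, the sample first and second moments of $(S^{-1}\hat s_t,S^{-1}\hat s_{t+1},z_{t+1})$ converge to the moments of $(s_t,s_{t+1},z_{t+1})$. In view of (2.1),
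$$S^{-1}\widehat A_0S\to A_0,\qquad\widehat C_0S\to C_0,\qquad S^{-1}\widehat K_0\to K_0,\qquad\hat a,\hat c\to0.$$
We may take $S_T$ to have block rows $SU_n^\top(I-\mu_x\mathbf 1^\top)$ and $\mathbf 1^\top$. Since $J_0$ is stable, the powers of $S^{-1}\widehat J_0S$ obey a common geometric bound for large $T$. The predictor coefficients therefore converge in $\ell^1$, which gives uniform convergence over histories. This proves (i) and (ii).

For (iii), it suffices to obtain breakdown along a further subsequence of any given subsequence. We may thus assume that $\|N\|$ is bounded or tends to infinity.

CLAIM 2. *The span of the leading $r$ right singular vectors of $\widehat\beta$ contains a slow unit vector $h$.*

If $\|N\|\to\infty$, let $u$ be the first left singular vector. The first right singular vector is $\widehat\beta^\top u/\|\widehat\beta\|=N^\top u/(1+\|N\|)+o(1)$, which is slow.

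Suppose that $N$ is bounded. Let $i_0<r$ be the number of singular values of $\beta$ strictly larger than $\sigma$. By (4.8), the first $i_0+1$ singular values $\hat\sigma_i$ of $\widehat\beta$ have lower limits larger than $\sigma$. Their right singular vectors satisfy
$$\hat\sigma_i^2h^{(i)}=\beta_k^\top\beta_kh^{(i)}+N'^\top N'h^{(i)}+o(1).$$
Applying $I-P_R$ shows that $(I-P_R)h^{(i)}$ is slow. Taking inner products shows that $h^{(i)}$ is asymptotically orthogonal to the right singular vectors of $\beta_k$ numbered $i_0+1,\ldots,r$, whose singular values tend to $\sigma$.

Choose a unit vector $h$ in the span of $h^{(1)},\ldots,h^{(i_0+1)}$ that is orthogonal to the first $i_0$ right singular vectors of $\beta_k$. Then $P_Rh\to0$, and so $h$ is slow.

CLAIM 3. *After an affine change of coordinates that gives $\hat s_0,\ldots,\hat s_{T-1}$ sample mean zero and sample covariance $I$, the matrices $\widehat A_0,\widehat C_0,\widehat K_0$ are bounded.*

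The first block row of $N$ is zero and $\nabla N\to0$. So the first $r$ block rows of $\widehat\beta$ approach those of $\beta_k$, and $\widehat\beta$ has rank at least $r$ for large $T$. As $\widehat\Gamma$ is nonsingular, the change of coordinates exists. It affects neither $\delta_T$ nor the eigenvalues of $\widehat A_0$.

In the new coordinates, $T^{-1}\sum_{t=1}^T\hat s_t\hat s_t^\top\le2I$. Hence $\widehat A_0$ and $\widehat C_0$ are bounded. For $\widehat K_0$ we need a lower bound on the residual covariance of $z_{t+1}$. Since $\hat s_t$ is an affine function of $Y_t^-$, this covariance is at least the one left by regression on $(Y^-_t,1)$, namely
$$\gamma(0)-\widehat\beta_{(1)}\widehat\Gamma\widehat\beta_{(1)}^\top+o(1).$$
Here $(1)$ denotes the first block row. By (4.5), (4.6), $N_{(1)}=0$ and $\beta_kD^-=O(\sqrt k)$, this tends to $\gamma(0)-\beta_{(1)}\Gamma\beta_{(1)}^\top=\operatorname{Cov}(\varepsilon_t)$. The claim follows.

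To finish, put $\omega_t=h^\top Y_t^-$, with $h$ from Claim 2. This is an affine function of $\hat s_t$, and its sample variance $h^\top\widehat\Gamma h$ is bounded away from zero. Summation by parts, applied separately to $Z^-$ and $D^-$, gives
$$\Big(\sum_{t=0}^{T-2}(\omega_{t+1}-\omega_t)^2\Big)^{1/2}\le\|Z^-\|\,|\nabla h|+c\sqrt T(|h_1|+|h_k|)+|v|=o(\sqrt T).$$
In the coordinates of Claim 3 there are thus unit vectors $u$ with $T^{-1}\sum_t(u^\top\hat s_{t+1}-u^\top\hat s_t)^2\to0$. This gives $u^\top\widehat A_0-u^\top\to0$. It also gives $u^\top\widehat K_0\to0$, because the residuals are orthogonal to $\hat s_t$.

Pass to a subsequence along which $u$ and the three matrices converge. The limit of $\widehat A_0$ has the eigenvalue $1$, and the limit of $u^\top$ annihilates the limit of every $\widehat J_0^j\widehat K_0$. Hence $(\widehat C_0\widehat J_0^{i+j}\widehat K_0)_{0\le i,j<r}$ tends to a matrix of rank less than $r$. The distance of that limit from the true Hankel matrix is at least $r\delta_*$ and at most $r\lim\delta_T$. $\square$

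**5. The size of the boundary term.** In this section the padding is constant. Define
$$\nu=(v^\top\Omega^{-1}v)^{-1/2},\qquad b=\nu^2\Omega^{-1}v,\qquad M=\Omega^{-1}-\nu^{-2}bb^\top.$$
Then $M$ is positive semidefinite of rank $\ell-2$, and
$$Mv=0,\qquad M\Omega+bv^\top=I,\qquad M\Omega M=M,\qquad b^\top\Omega b=\nu^2.$$

Let $R_j=z_T+\cdots+z_{T-j+1}$ and $R_0=0$. Interpolate linearly in $j$, and put
$$w_T(x)=k^{-1/2}R_{kx},\qquad0\le x\le2.$$
By (4.3), $\|w_T\|_\infty=O(\sqrt{\log T})$.

A bounded centred vector function of a finite ergodic Markov chain satisfies the almost sure invariance principle with any error exponent above $1/4$ ([8], Theorem 1.2 and Proposition 2.6). Apply this to the joint chain of states and outputs. On a suitable probability space,
$$z_1+\cdots+z_t=\Omega^{1/2}W(t)+o(t^{3/10}),\tag{5.1}$$
where $W$ is a standard Brownian motion in $\mathbf R^d$. By stationarity, $w_T$ converges in law to $\Omega^{1/2}W$ on $[0,2]$.

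For continuous $w:[0,2]\to\mathbf R^d$, let $\mathcal L(w)$ be the operator from $L^2([0,1];\mathbf R^d)$ to $L^2[0,1]$ given by
$$(\mathcal L(w)h)(x)=\int_0^1(w(x+y)-w(y))^\top h(y)\,dy.$$
Define a scale $a_T$ and a functional $\Lambda$ by
$$\begin{aligned}\ell=2:&\quad a_T=\frac{k}{T^{3/4}},&&\Lambda(w)=\frac1{\sqrt{2\nu}}\max_\theta\big\|\Omega^{-1/2}w\cos\theta+2^{-1/2}\sin\theta\big\|_{L^2[0,1]};\\ \ell\ge3:&\quad a_T=\frac{k^{3/2}}T,&&\Lambda(w)=|v|\,\|\mathcal L(Mw)\|.\end{aligned}$$
In both cases $\Lambda$ is continuous, convex and minimal at $0$. Moreover, $\Lambda(\Omega^{1/2}W)>\Lambda(0)$ almost surely. Indeed, equality forces $\int_0^1W=0$ in the first case, and forces $M\Omega^{1/2}W$ to be constant in the second.

PROPOSITION 3. *The following hold along those $T$ for which $k$ lies in the stated range.*

(a) *If $k<T^{3/5}$, then $NG^{1/2}=o(1)$.*

(b) *If $T^{3/5}\le k\le T^{4/5}$, then*
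$$\|N\|=a_T\{(1+o(1))\Lambda(w_T)+o(1)\},\qquad NG^{1/2}=O\big(a_T(1+a_T+\|w_T\|_\infty)\big).$$

(c) *If $k>T^{4/5}$, then $\|N\|\to\infty$ in probability.*

Part (a) follows from (4.7), since $\|D^+\|\le ck$. For the rest of the section we assume $k\ge T^{3/5}$.

5.1. *The effect of the left boundary.* Let $L$ be the $k\times k$ lower triangular matrix of ones, and put $B=LL^\top$, so that $B_{ij}=\min(i,j)$. Direct calculation gives
$$G=\Gamma_k+T^{-1}B\otimes vv^\top,\qquad E_{ij}=T^{-1}v(R_{i+j-1}-R_j)^\top.$$
With $X_{ij}=b^\top(R_{i+j-1}-R_j)$, we obtain
$$E=E(I\otimes M\Omega)+T^{-1}X\otimes vv^\top.\tag{5.2}$$

Put $\xi_j=b^\top z_{T-j}$, $\xi=(\xi_0,\ldots,\xi_{k-1})^\top$, $f=(b^\top R_0,\ldots,b^\top R_{k-1})^\top$ and $\Xi=(\xi_{i+j-2})_{1\le i,j\le k}$. Let $e_1,\ldots,e_k$ be the coordinate vectors of $\mathbf R^k$. Taking differences of $X_{ij}$ in $j$ yields
$$X=(fe_1^\top-\mathbf 1\xi^\top+\Xi)L^\top,\qquad\Xi=O(Q\sqrt T),\tag{5.3}$$
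where the bound is the Hankel bound from the proof of Lemma 1.

Finally, set
$$\lambda=(\nu\sqrt T)^{-1},\qquad\Phi_1=L^\top(I+\lambda^2B)^{-1}L,\qquad\Psi=(I+\lambda^2B)^{-1}L,\qquad p=\Psi e_1,\qquad q=\Psi\xi.$$
Note that $\|\Phi_1\|\le\lambda^{-2}$, $\|\Psi\|\le\lambda^{-1}$ and $k\lambda\ge cT^{1/10}$.

LEMMA 4. *Almost surely, $e_1^\top\Phi_1e_1=O(1/\lambda)$, $\xi^\top\Phi_1\xi=O(k/\lambda)$ and*
$$|p|^2\sim\frac1{2\lambda},\qquad|q|^2\sim\frac{\nu^2k}{4\lambda},\qquad p^\top q=o(|p||q|).$$
*Furthermore, $|\nabla p|=o(|p|)$ and $|\nabla q|=o(|q|)$.*

PROOF. The matrix $\Delta=(L^\top L)^{-1}$ is tridiagonal, with diagonal $(1,2,\ldots,2)$ and off-diagonal entries $-1$. Its eigenvalues are $4\sin^2(\theta_i/2)$, where $\theta_i=(2i-1)\pi/(2k+1)$. Its unit eigenvectors are
$$u_i(j)=2(2k+1)^{-1/2}\cos((j-\tfrac12)\theta_i).$$
We have $\Phi_1=(\Delta+\lambda^2)^{-1}$ and $\Phi_2:=\Psi^\top\Psi=\Delta(\Delta+\lambda^2)^{-2}$.

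In the variable $x=\theta/\lambda$, the spectral sums are Riemann sums with mesh tending to zero, dominated by a multiple of $(1+x^2)^{-1}$. The integrals of $(1+x^2)^{-1}$ and $x^2(1+x^2)^{-2}$ over $(0,\infty)$ are $\pi/2$ and $\pi/4$. Therefore
$$e_1^\top\Phi_je_1\sim\frac1{j\lambda},\qquad\operatorname{tr}\Phi_j\sim\frac k{2j\lambda},\qquad j=1,2.$$

Lemma 2(a), applied to $u_i\otimes b$, gives $\operatorname{Var}(u_i^\top\xi)=\nu^2+O(\theta_i+k^{-1/2})$. Frequencies above any fixed positive level contribute only $O(k)$ to the traces. Hence $\mathbb E\,\xi^\top\Phi_j\xi\sim\nu^2\operatorname{tr}\Phi_j$.

Since $\|\Phi_j\|\le\lambda^{-2}$ and $\|\Phi_j\|_F^2=O(k\lambda^{-3})$, (4.2) bounds the probability of a relative deviation $\epsilon\in(0,1)$ by $2\exp(-c\epsilon^2k\lambda)$. This is summable in $T$, so $\xi^\top\Phi_j\xi\sim\nu^2\operatorname{tr}\Phi_j$.

Next, $|\Phi_2e_1|^2=O(\lambda^{-3})$. By (4.1),
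$$p^\top q=e_1^\top\Phi_2\xi=O(\lambda^{-3/2}\sqrt{\log T})=o(\sqrt k/\lambda).$$
Finally, $L^{-1}\Psi=(I+\lambda^2L^\top L)^{-1}$ is a contraction, and $L^{-1}$ takes differences. Thus $|\nabla p|\le1$ and $|\nabla q|\le|\xi|=O(\sqrt k)$. $\square$

Put $\eta=T^{-3/4}(|f|+k)$. Then $Q=o(\eta)$ and $\eta=O(kT^{-3/4}(1+\|w_T\|_\infty))$. Since $G\ge c(I+\lambda^2B\otimes vv^\top/|v|^2)$, (5.3) and Lemma 4 give
$$\|T^{-1}(X\otimes vv^\top)G^{-1/2}\|\le cT^{-1}\|X(I+\lambda^2B)^{-1/2}\|=O(\eta).\tag{5.4}$$

5.2. *Proof of Proposition 3 for $\ell\ge3$.* Since $Mv=0$, we have $(I\otimes M)G=(I\otimes M)\Gamma_k$. Therefore
$$E(I\otimes M\Omega)G^{-1}-E(I\otimes M)=E(I\otimes M)(I\otimes\Omega-\Gamma_k)G^{-1}.$$
Each sequence $(R_{i+j-1}-R_j)_j$ has bounded increments and entries $O((k\log T)^{1/2})$. Applying Lemma 2(a) row by row bounds the right-hand side by $O(k\sqrt{\log T}/T)=o(\eta)$ in Frobenius norm. With (5.2) and (5.4), this gives
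$$EG^{-1}=E(I\otimes M)+O(\eta).$$
Here $\eta=o(a_T)$, because $k\ge T^{3/5}$.

Furthermore, $E=O(a_T\|w_T\|_\infty)$ and $|\rho|=O(a_T)$. Equation (4.4) and Proposition 1 now give the bound on $NG^{1/2}$ in (b), and
$$N=E(I\otimes M)+o(a_T)+O(Qa_T\|w_T\|_\infty).$$

Identify vectors with step functions on $[0,1]$. Then $\|E(I\otimes M)\|$ is $a_T|v|$ times the norm of an integral operator whose kernel differs uniformly by $O(k^{-1/2})$ from that of $\mathcal L(Mw_T)$. Hence
$$\|N\|=a_T\{\Lambda(w_T)+o(1)+O(Q\|w_T\|_\infty)\}.$$
If $k\le T^{4/5}$, the last term is $o(1)$, which proves (b). For larger $k$ it tends to zero in probability, while $a_T\to\infty$ and $\Lambda(w_T)$ converges in law to a positive variable. This proves (c). $\square$

5.3. *Proof of Proposition 3 for $\ell=2$.* Now $v$ and $\Omega=\nu^2v^2$ are scalars, $M=0$ and $E=T^{-1}v^2X$. Put $G_0=\Omega(I+\lambda^2B)$, so that $G_0-G=\Omega I-\Gamma_k$. By (5.3),
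$$EG_0^{-1}=\lambda^2(fp^\top-\mathbf 1q^\top)+O(Q).$$
The vectors $p/|p|$ and $q/|q|$ are slow by Lemma 4, so Lemma 2 gives
$$EG^{-1}-EG_0^{-1}=EG_0^{-1}(\Omega I-\Gamma_k)G^{-1}=o(\eta).$$
Using (4.5) and (5.4), we obtain
$$E\widehat\Gamma^{-1}=\lambda^2(fp^\top-\mathbf 1q^\top)+o(\eta).\tag{5.5}$$

By Lemma 4, the two singular values of the main term are $1+o(1)$ times those of the $k\times2$ matrix
$$\frac{a_T}{\sqrt{2\nu}}\Big(\frac f{\nu k},\ \frac{\mathbf 1}{\sqrt{2k}}\Big).$$
Under the isometric identification of vectors with step functions, the two columns in parentheses become $\pm\Omega^{-1/2}w_T+O(k^{-1/2})$ and the constant $2^{-1/2}$. In particular $\eta=O(a_T\Lambda(w_T))$, and
$$\|E\widehat\Gamma^{-1}\|=(1+o(1))a_T\Lambda(w_T).\tag{5.6}$$

Also, $\sigma_2(E\widehat\Gamma^{-1})/a_T$ converges in law to a positive variable, since $W$ and the constant function are linearly independent. By (4.4), $N$ differs from $E\widehat\Gamma^{-1}$ by a matrix of rank at most one. Thus $\|N\|\ge\sigma_2(E\widehat\Gamma^{-1})$, which proves (c).

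For (b) we must bound that rank-one matrix. We have $m_j=\bar z-R_j/T+jv/T$, that is,
$$m=L(\bar ze_1-v\xi/T+v\mathbf 1/T).$$
Lemma 4 and $\bar z=O((\log T/T)^{1/2})$ give
$$|G^{-1/2}m|^2=O\big(T^{-1/2}\log T+kT^{-3/2}+k/T\big)=O(k/T).$$
As $|\rho|=O(k^{3/2}/T)$, it follows that $\rho m^\top G^{-1/2}=O(a_T^2)$. With (5.4), this is the required bound on $NG^{1/2}$.

Next,
$$\Omega G_0^{-1}m=\bar zp-vq/T+v\Psi\mathbf 1/T.$$
Since $L\mathbf 1=Be_k$, we have $\Psi\mathbf 1=(B^{-1}+\lambda^2)^{-1}e_k$. The matrix $B^{-1}$ is $\Delta$ with its indices reversed, so $|\Psi\mathbf 1|=|\Phi_1e_1|=O(\lambda^{-3/2})$. Hence $G_0^{-1}m=O(T^{-1/4}\sqrt{\log T})$. The same bound holds for $G^{-1}m=(I+G^{-1}(G_0-G))G_0^{-1}m$. By Proposition 1,
$$\rho m^\top\widehat\Gamma^{-1}=O\Big(\frac{k^{3/2}}T\big(T^{-1/4}\sqrt{\log T}+Q^2\big)\Big)=a_T\,O\big(Q+k^{3/2}T^{-5/4}\log T\big).$$
This is $o(a_T)$ for $k\le T^{4/5}$, and (5.6) completes the proof. $\square$

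**6. Consistency and breakdown.**

6.1. *Convergence in probability.*

THEOREM 1. *Assume Conditions A–C, (3.1) and constant padding. The algorithm is weakly consistent if and only if*
$$k=o(T^{3/4})\quad\text{when }\ell=2,\qquad k=o(T^{2/3})\quad\text{when }\ell\ge3.$$
*More precisely, if $a_T\to\tau\in[0,\infty]$, then for every $\delta\in(0,\delta_*)$,*
$$\mathbb P(\delta_T>\delta)\to\mathbb P\big(\tau\Lambda(\Omega^{1/2}W)>\sigma\big).$$
*The limit is positive for every $\tau>0$ and equals one for $\tau=\infty$.*

The limit does not depend on $\delta$. Asymptotically, the error is either negligible or at least $\delta_*$.

PROOF. Fix $\epsilon>0$. By Proposition 2, almost surely each of the events
$$\{\|N\|\le\sigma-\epsilon,\ \|NG^{1/2}\|\le1/\epsilon,\ \delta_T>\delta\},\qquad\{\|N\|\ge\sigma+\epsilon,\ \delta_T\le\delta\}$$
occurs for only finitely many $T$. Their probabilities therefore tend to zero.

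If $\tau=\infty$, Proposition 3 gives $\|N\|\to\infty$ in probability, and the limit is one. If $\tau<\infty$, it shows that $\|NG^{1/2}\|$ is tight and that $\|N\|$ converges in law to $\tau\Lambda(\Omega^{1/2}W)$. The formula follows on letting $\epsilon\to0$, provided this variable has no atom at $\sigma$.

Gaussian measures are log-concave [4] and $\Lambda$ is convex, so the distribution function of $\Lambda(\Omega^{1/2}W)$ is log-concave. It is positive on $(\Lambda(0),\infty)$, and hence continuous there. We have already seen that there is no atom at $\Lambda(0)$. This proves the formula. The limit is positive for $\tau>0$, because $\Lambda$ is continuous and unbounded on the support of Wiener measure.

If $a_T\to0$, then $NG^{1/2}\to0$ in probability, and Proposition 2(i) gives weak consistency. Otherwise $a_T$ has a subsequential limit $\tau>0$, and $\delta_T$ does not tend to zero in probability. $\square$

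6.2. *Almost sure convergence.* For $g\in L^2[0,1]$, put $\bar g(x)=\int_x^1g$ on $[0,1]$. Extending all functions by zero, define the universal constant
$$\kappa=\sup\{\|h*\bar g\|_{L^2(\mathbf R)}:\ \|g\|_{L^2[0,1]}=\|h\|_{L^2[0,1]}=1\}.$$
Young's inequality gives $\kappa^2\le1/3$, and the choice $h=1$, $g(x)=\sqrt3x$ gives $\kappa^2\ge101/420$. Thus $0.49<\kappa<0.58$. The critical index is
$$k_T^*=\begin{cases}\pi\sigma\sqrt\nu\;T^{3/4}(\log T)^{-1/2},&\ell=2,\\[4pt]\Big(\dfrac{3\sigma^2}{2\kappa^2|v|^2\|M\|}\Big)^{1/3}T^{2/3}(\log T)^{-1/3},&\ell\ge3.\end{cases}\tag{6.1}$$

THEOREM 2. *Assume Conditions A–C, (3.1) and constant padding.*

(i) *If $\limsup k_T/k_T^*<1$, then the algorithm is strongly consistent.*

(ii) *If $\liminf k_T/k_T^*>1$, then almost surely it breaks down along a subsequence. In particular, $\limsup\delta_T\ge\delta_*$.*

For the proof, put $\Lambda_0=\Lambda$ if $\ell\ge3$, and $\Lambda_0(w)=(2\nu\Omega)^{-1/2}\|w\|_{L^2[0,1]}$ if $\ell=2$. Then $\Lambda_0$ is a continuous seminorm and $\Lambda_0\le\Lambda\le\Lambda_0+c$. Write $\Theta(T,k)=a_T\Lambda_0(w_T)$ to display the dependence on $k$.

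LEMMA 5. *The quantity $\Theta(T,k)$ is nondecreasing in $k$. For each $\theta>0$, almost surely,*
$$\limsup_{T\to\infty}\Theta(T,\lfloor\theta k_T^*\rfloor)=\begin{cases}\theta\sigma,&\ell=2,\\\theta^{3/2}\sigma,&\ell\ge3.\end{cases}$$

PROOF. For $\ell=2$, $\Theta(T,k)$ is a constant multiple of $T^{-3/4}\|R\|_{L^2[0,k]}$. For $\ell\ge3$, it is $|v|/T$ times the norm of the operator with kernel $(R_{x+y}-R_y)^\top M$ on $[0,k]^2$. Both are nondecreasing in $k$.

Now take $k=k_T=\lfloor\theta k_T^*\rfloor$. The Gaussian tail estimate for seminorms ([10], Section 3.1) states that
$$\log\mathbb P(\Lambda_0(\Omega^{1/2}W)>x)\sim-\frac{x^2}{2\varsigma^2},\qquad\varsigma=\sup_{\|\psi\|_{L^2[0,2]}\le1}\Lambda_0\Big(\Omega^{1/2}\int_0^\cdot\psi\Big).$$
We claim that
$$\limsup\frac{\Lambda_0(w_T)}{\sqrt{2\log(T/k)}}=\varsigma.\tag{6.2}$$

Since $T^{3/10}=o(\sqrt k)$, (5.1) lets us replace $w_T(x)$ by $k^{-1/2}\Omega^{1/2}(W(T)-W(T-kx))$, with uniform error $o(1)$. After this replacement, the ratio in (6.2) exceeds $\alpha\varsigma$ with probability $(k/T)^{\alpha^2+o(1)}$, for each $\alpha>0$.

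Consider the grid $T_{i+1}=T_i+\lceil\epsilon k_{T_i}\rceil$. The number of its points in $[T,2T]$ is of order $T/k$. The sum of the above probabilities over the grid thus converges for $\alpha>1$ and diverges for $\alpha<1$.

For $\epsilon=3$, the windows $[T_i-2k_{T_i},T_i]$ are eventually disjoint. The events are then independent, and the second Borel–Cantelli lemma gives the lower bound in (6.2). For any $\epsilon$, the first Borel–Cantelli lemma gives the upper bound along the grid. For $T_i\le T<T_{i+1}$, (4.3) and $k_T/k_{T_i}\to1$ give
$$\|w_T-w_{T_i}\|_\infty\le(c\sqrt\epsilon+o(1))\sqrt{\log T}.$$
Letting $\epsilon\to0$ proves (6.2).

It remains to compute $\varsigma$. The integration operator on $L^2[0,1]$ has norm $2/\pi$. For $\ell=2$ we therefore have $\varsigma=(2\nu)^{-1/2}\,2/\pi$, while $2\log(T/k)\sim\frac12\log T$.

For $\ell\ge3$ and $w=\Omega^{1/2}\int_0^\cdot\psi$, Fubini's theorem gives
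$$\langle g,\mathcal L(Mw)h\rangle=\int_0^2\psi(x)^\top\Omega^{1/2}M(h*\bar g)(x)\,dx.$$
Here $\|\Omega^{1/2}M\|^2=\|M\Omega M\|=\|M\|$. Applying the definition of $\kappa$ to each coordinate of $h$ gives $\varsigma\le|v|\,\|M\|^{1/2}\kappa$. Equality follows by taking $h$ along a leading eigenvector of $M$. In this case $2\log(T/k)\sim\frac23\log T$.

Multiplying (6.2) by $a_T\sqrt{2\log(T/k)}$ and inserting (6.1) gives the stated limits. $\square$

PROOF OF THEOREM 2. In case (i), choose $\theta<1$ with $k\le\lfloor\theta k_T^*\rfloor$ eventually. Then $a_T=O((\log T)^{-1/2})$. Proposition 3(a) and (b) show that $NG^{1/2}$ is bounded and, with Lemma 5, that
$$\limsup\|N\|\le\limsup\Theta(T,\lfloor\theta k_T^*\rfloor)<\sigma.$$
Proposition 2(ii) applies.

In case (ii), suppose first that $a_T$ is unbounded. By Proposition 3, $\|N\|\to\infty$ in probability along a subsequence, and hence almost surely along a further one.

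If $a_T$ is bounded, then $k$ eventually lies in the range of Proposition 3(b). Choose $\theta>1$ with $k\ge\lfloor\theta k_T^*\rfloor$ eventually. Then
$$\limsup\|N\|\ge\limsup\Theta(T,\lfloor\theta k_T^*\rfloor)>\sigma.$$
In either situation Proposition 2(iii) applies along a subsequence. $\square$

6.3. *Other paddings.*

THEOREM 3. *Assume Conditions A–C and (3.1). The algorithm is strongly consistent in each of the following cases:*

(i) *the padding is arbitrary, possibly data dependent, and $k^3\log T=o(T^2)$;*

(ii) *every padded entry is the sample mean of $y_1,\ldots,y_T$;*

(iii) *the sample is extended periodically with period $T$.*

PROOF. By (4.7) and Proposition 2(i), it suffices that $Q\|D^+\|=o(\sqrt T)$. In case (i), $\|D^+\|\le ck$. In case (ii), $\|D^+\|\le k|\bar z|=O(Q\sqrt k)$. In case (iii), $D^+$ is a Hankel matrix generated by $z_1,\ldots,z_{k-1}$, so it is $O(Q\sqrt T)$. Each bound is sufficient. $\square$

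For $\ell\ge3$, the condition in (i) is $k=o(k_T^*)$. Constant padding is then, in order of magnitude, the worst padding possible.

**7. Examples.** The first two examples of [2] have two states and two symbols. The chain switches state with probability $0.1$, and the output differs from the state with probability $0.1$ or $0.4$. Their autocorrelations at lag $j\ge1$ are $0.64\cdot0.8^j$ and $0.04\cdot0.8^j$. All matrices in (2.1) are scalars, with $A_0=0.8$ and
$$\sigma=\frac{|A_0-J_0|}{\sqrt{(1-A_0^2)(1-J_0^2)}}.$$

For a binary alphabet $\Lambda(0)=1/(2\sqrt\nu)$. The limiting failure probability in Theorem 1 is therefore one as soon as $\tau\ge2\sigma\sqrt\nu$. Table 1 lists the constants.

TABLE 1. *Constants for the two binary examples of* [2]

| Output error | $J_0$ | $\sigma$ | $\nu^2$ | $k_T^*\,T^{-3/4}\sqrt{\log T}$ | $2\sigma\sqrt\nu$ |
|---|---|---|---|---|---|
| 0.1 | 0.410 | 0.713 | 6.12 | 3.52 | 2.24 |
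| 0.4 | 0.770 | 0.079 | 1.32 | 0.26 | 0.17 |

The experiment on the effect of $k$ in [2] uses the first system, with $T=20{,}000$ and $k\le50$. At this sample size the asymptotic formula (6.1) gives about $1900$, so the insensitivity observed there is compatible with our results. The third example of [2] has three symbols and hence falls under the exponent $2/3$.

Our last example concerns a different strengthening of the predictor theorem. After Theorem 3 of [2] it is conjectured that the estimated predictions have entries in $[0,1]$. This is false already for $n=\ell=2$. Take
$$A=\begin{pmatrix}0&1/2\\1&1/2\end{pmatrix},\qquad C=\begin{pmatrix}1/2&0\\1/2&1\end{pmatrix},$$
which satisfy Conditions A–C. The indicator of the first symbol has mean $1/6$ and autocorrelations $\frac25(-\frac12)^j$, $j\ge1$. Hence $z_t+z_{t-1}/2=\varepsilon_t-J_0\varepsilon_{t-1}$ has lag-one correlation $2/7$, and $J_0=(\sqrt{33}-7)/4$.

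After an alternating history that ends in the first symbol, the optimal linear prediction of the indicator is
$$\frac16+\Big(-\frac12-J_0\Big)\frac{5-J_0}{6(1-J_0^2)}=-0.016\ldots.$$
Every finite segment of this history has positive probability. Whenever the algorithm is strongly consistent, the estimated prediction for this history is almost surely negative for all large $T$.

**8. Discussion.** Under constant padding, the consistency theorems of [2] extend well beyond $k=\sqrt T$, although the sample covariance matrix of the past is no longer consistent in operator norm there. They extend up to (6.1) and no further. The obstruction belongs to the algorithm and not to the statistical problem, since Theorem 3 removes it at no computational cost.

The same effect matters for order estimation. By (4.8), when $N$ is bounded the $n$th singular value of $\widehat\beta$ is at least $\min(\sigma,\|N\|)-o(1)$, whereas that of $\beta$ is zero.

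Several questions remain open. Theorem 2 does not decide the case $k_T/k_T^*\to1$, or sequences that oscillate across the threshold. We have not shown that $k\log T=o(T)$ is necessary for mean or periodic padding. The results concern the unweighted singular value decomposition of [2], and weightings such as canonical variate analysis may have other thresholds. Finally, the results are asymptotic for a fixed model. When $\sigma$ is small, the ordinary sampling error of order $Q$ may exceed the boundary term at moderate sample sizes.

**REFERENCES**

[1] ADAMCZAK, R. (2015). A note on the Hanson–Wright inequality for random vectors with dependencies. *Electron. Commun. Probab.* **20**, no. 72.

[2] ANDERSSON, S. and RYDÉN, T. (2009). Subspace estimation and prediction methods for hidden Markov models. *Ann. Statist.* **37** 4131–4152.

[3] BAUER, D. (2005). Asymptotic properties of subspace estimators. *Automatica* **41** 359–376.

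[4] BORELL, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* **12** 239–252.

[5] CASINI, A., DENG, T. and PERRON, P. (2021). Theory of low frequency contamination from nonstationarity and misspecification: Consequences for HAR inference. arXiv:2103.01604.

[6] CSÖRGŐ, M. and RÉVÉSZ, P. (1979). How big are the increments of a Wiener process? *Ann. Probab.* **7** 731–737.

[7] DEISTLER, M., PETERNELL, K. and SCHERRER, W. (1995). Consistency and relative efficiency of subspace methods. *Automatica* **31** 1865–1875.

[8] GOUËZEL, S. (2010). Almost sure invariance principle for dynamical systems by spectral methods. *Ann. Probab.* **38** 1639–1671.

[9] HE, J., ZIEMANN, I., ROJAS, C. R., QIN, S. J. and HJALMARSSON, H. (2025). Finite sample analysis of open-loop subspace identification methods. arXiv:2501.16639.

[10] LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

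[11] RÉVÉSZ, P. (1979). A generalization of Strassen's functional law of iterated logarithm. *Z. Wahrsch. Verw. Gebiete* **50** 257–264.

[12] SAMSON, P.-M. (2000). Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes. *Ann. Probab.* **28** 416–461.

[13] TIEPLOVA, D. and LOUBATON, P. (2021). On the largest singular values of certain large random matrices with application to the estimation of the minimal dimension of the state-space representations of high-dimensional time series. arXiv:2110.11627.

[14] TSIAMIS, A. and PAPPAS, G. J. (2019). Finite sample analysis of stochastic system identification. arXiv:1903.09122.

[15] WEDIN, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT* **12** 99–111.

[16] XIAO, H. and WU, W. B. (2012). Covariance matrix estimation for stationary time series. *Ann. Statist.* **40** 466–493.
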